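\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bd}{\boldsymbol{\delta}}

\title{Total Variation of Linear TRNG Correctors:\\
A Dimension-Free Converse for Independent Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A full-rank linear corrector applied to independent bits of bias $\delta$ has
output within $\ell_1$ distance $\sqrt{W(\delta^2)-1}$ of uniform, where $W$ is
the weight enumerator of its code. We prove a converse of the same form: the
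distance is at least $\min\{1,\sqrt{W(\kappa^2\delta^2)-1}\}$ for an absolute
constant $\kappa>0$. This holds for every binary linear code and every bias,
and also for unequal biases with the multivariate enumerator. The weight
enumerator therefore determines the bias that a corrector tolerates in
independent bits, up to a universal factor, at every security level. The
earlier lower bound of Sk\'orski, Soto and G\"unl\"u never exceeds the bias of
a single parity.

Our proof gives $\kappa=2\cdot10^{-5}$ in general, and $\kappa=1/9$ when all
biases are at least $10\%$. No value above $1/\sqrt2$ works for all codes and
biases.
\end{abstract}

\section{Introduction}

A True Random Number Generator (TRNG) has to remove the bias of its physical
source before the bits can serve as keys. An inexpensive way to do this is a
linear corrector~\cite{dichtl}, which multiplies the raw bits $X\in\F_2^n$ by a
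fixed $k\times n$ binary matrix $G$ and releases $Y=GX$. Its security is
measured by
\[
\Delta=\|\PP_Y-\PP_{U_k}\|_1,
\]
which is twice the total variation distance between $Y$ and a uniform string
$U_k$. Throughout, $G$ has rank $k\ge1$ and the input bits are independent.

For i.i.d.\ bits of bias $\delta$, Sk\'orski, Soto and G\"unl\"u~\cite{ssg}
proved
\begin{equation}\label{eq:old}
\frac{W_G(\delta^2)-1}{W_G(\delta)-1}\le\Delta\le\sqrt{W_G(\delta^2)-1},
\end{equation}
where $W_G$ is the weight enumerator of the row space of $G$. For a fixed code
of minimum distance $d$, both sides have order $\delta^d$ as $\delta\to0$.
Across codes, however, their ratio is unbounded, and the left side can tend to
zero while $\Delta$ stays bounded away from zero. So \eqref{eq:old} leaves open
whether a corrector may withstand far more bias than its upper bound certifies.
We show that the gain is at most a constant factor.

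\subsection{Main Contributions}

\begin{itemize}
\item \textit{A converse for every code.} Theorem~\ref{thm:main} states that
\begin{align*}
\min\Big\{1,\sqrt{W_G(\kappa^2\delta^2)-1}\Big\}&\le\Delta\\
&\le\sqrt{W_G(\delta^2)-1}
\end{align*}
with $\kappa=2\cdot10^{-5}$. The square root appears on both sides, and there
is no loss depending on $n$, $k$, $d$, $\delta$ or the size of $\Delta$. One may
also take $\kappa=(8e\ln(3/\delta))^{-1/2}$, which is better at practical
biases.

\item \textit{Unequal biases.} The same bounds hold, with the same absolute
constant, when each input bit has its own bias and $W_G$ is the multivariate
enumerator.

\item \textit{Tolerable bias.} The largest bias at which a corrector meets a
given security level is within a universal factor of the root of one equation
in $W_G$ (Corollary~\ref{cor:tolerance}).
\end{itemize}

Some rescaling of the bias is necessary: an absolute constant $\kappa$ cannot
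exceed $1/\sqrt2$ (Section~\ref{sec:opt}). We do not determine its best value.

\section{Related Work}

Min-entropy guarantees for linear correctors are due to
Lacharme~\cite{lacharme} and to Gruji\'c and Verbauwhede~\cite{grujic}, and
upper bounds on total variation appear in~\cite{zhou,tomasi}. The closest work
to ours is~\cite{ssg}. Its upper bound is also an instance of the code smoothing
bound of Debris-Alazard, Ducas, Resch and Tillich~\cite{ddrt}, recently extended
to some nonlinear codes~\cite{miezaki}. It is known from~\cite{ddrt} and from
Pathegama and Barg~\cite{pb} that the $\ell_1$ and $\ell_2$ criteria have
different thresholds for random codes under Bernoulli noise. Our limit
$1/\sqrt2$ comes from this fact. We know of no earlier lower bound for all codes
that matches the smoothing bound up to a constant factor in the bias.

Our first step compares both the output and the weight enumerator with an
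erasure experiment. This idea goes back to Samorodnitsky~\cite{sam}, and is
developed in~\cite{pb,aho,hkmu}. Proposition~\ref{prop:renyi} is a variant of
such comparisons. It yields a lower bound of order $W_G-1$, so it loses half of
the security bits. The standard combination of hypercontractivity and H\"older's
inequality~\cite[Ch.~9]{odonnell} recovers the square root, at a cost that grows
as the biases shrink.

The main new ingredient, which removes this cost, is a fourth-moment inequality
for cosets of the code together with a recursion over cosets. It is inspired by
the principle that the fourth moment of a Gaussian chaos is governed by the
contractions of its kernel~\cite{np}, although we use no result from that
theory.

\section{Preliminaries}

Let $C$ be the row space of $G$ and $d$ its minimum distance. We identify a word
of $\F_2^n$ with its support, and write $\chi_a(x)=(-1)^{a\cdot x}$ and
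$z^a=\prod_{i\in a}z_i$. Functions of one variable act on vectors
coordinatewise. For a function $F$ on $\F_2^n$, $\E F$ is its average. Define
\[
W_G(z)=\sum_{c\in C}z^c,\quad V=W_G-1,\quad f_z=\sum_{c\in C}z^c\chi_c .
\]
A scalar argument stands for a constant vector, which recovers the usual
enumerator. For $z\ge0$ and $0\le\lambda\le1$,
\begin{equation}\label{eq:scale}
V(\lambda z)\le\lambda^dV(z)\le\lambda V(z).
\end{equation}

The bias of $X_i$ is $\delta_i=|\E(-1)^{X_i}|$, and
$\bd=(\delta_1,\dots,\delta_n)$. Complementing an input bit only translates $Y$,
so we assume $\E(-1)^{X_i}\ge0$. Fourier inversion gives
$f_{\bd}(x)=2^k\PP\{Y=Gx\}$; in particular $f_z\ge0$ for all $z\in[0,1]^n$.
Since $Gx$ is uniform when $x$ is,
\begin{equation}\label{eq:norms}
\Delta=\E|f_{\bd}-1|,\qquad V(\bd^2)=\E(f_{\bd}-1)^2 .
\end{equation}
Every Fourier coefficient of a function $F$ is at most $\E|F|$ in absolute
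value. Hence
\begin{equation}\label{eq:parity}
\Delta\ge\max_{c\in C\setminus\{0\}}\bd^c .
\end{equation}

For $0\le\rho\le1$, the noise operator $T_\rho\chi_a=\rho^{|a|}\chi_a$ is an
average of translations, so $\E|T_\rho F|\le\E|F|$. Bonami's hypercontractive
inequality~\cite[Ch.~9]{odonnell} states that, for real $F$ and $0\le r\le1$,
\begin{equation}\label{eq:bonami}
\E(T_{\sqrt r}F)^2\le\big(\E|F|^{1+r}\big)^{2/(1+r)} .
\end{equation}
We also use two classical facts about cosets.

\begin{proposition}\label{prop:proj}
(a) Deleting all Fourier coefficients of $F$ outside an affine subspace of
$\F_2^n$ does not increase $\E|F|$.

(b) For every coset $s$ of $C$ and $z\in[0,1]^n$, we have
$\sum_{a\in s}z^a\le W_G(z)$.
\end{proposition}

\begin{proof}
The part of $F$ with frequencies in $a_0+H$ is the average of
$\chi_{a_0}(u)F(x+u)$ over $u\in H^\perp$. This proves (a). For (b), take $H=C$,
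$x=0$ and $F=\prod_i(1+z_i\chi_{\{i\}})$. As $F\ge0$, the average is largest for
$a_0=0$.
\end{proof}

\section{Main Results}

\subsection{A First Converse - Comparison with Erasures}

We start with a bound that is free of the dimension but lacks the square root.
For $0<\beta<1$ and $0\le u\le1$, define $\omega_\beta(u)\in[0,1]$ by
\[
(1+\omega_\beta(u))^{-\beta}
=\tfrac12\big[(1+u)^{1-\beta}+(1-u)^{1-\beta}\big].
\]

\begin{proposition}\label{prop:renyi}
For $0<\beta<1$,
\[
\Delta\ge2\big(1-W_G(\omega_\beta(\bd))^{-\beta}\big).
\]
\end{proposition}

\begin{proof}
On $[0,1]$ consider the increasing functions
\begin{align*}
\varphi(u)&=1-\tfrac12\big[(1+u)^{1-\beta}+(1-u)^{1-\beta}\big],\\
\psi(u)&=1-(1+u)^{-\beta}.
\end{align*}
Both vanish at $0$ and equal $1-2^{-\beta}$ at $1$. We claim that
\begin{align}
\varphi(u\xi)\varphi(1)&\ge\varphi(u)\varphi(\xi),\label{eq:phi}\\
\psi(u\xi)\psi(1)&\le\psi(u)\psi(\xi)\label{eq:psi}
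\end{align}
for $u,\xi\in[0,1]$. The Taylor coefficients of $\varphi$ are nonnegative, so
$\varphi(u)/\varphi(1)=\E u^J$ for a random positive integer $J$. Both $u^J$ and
$\xi^J$ are nonincreasing in $J$, so they are nonnegatively correlated. This is
\eqref{eq:phi}. Next,
\[
\frac{u\psi'(u)}{\psi(u)}=\frac{\beta u}{(1+u)^{1+\beta}-(1+u)}
\]
is nonincreasing, because the denominator is convex and vanishes at $0$. Thus
$y\mapsto\ln\psi(e^y)$ is concave on $(-\infty,0]$, which gives \eqref{eq:psi}.

Put $t=\omega_\beta(\bd)$ and
$p_i=\varphi(\delta_i)/\varphi(1)=\psi(t_i)/\psi(1)$. For $z\in[0,1]^n$ let
\[
\Phi(z)=\E f_z^{1-\beta},\qquad\Psi(z)=W_G(z)^{-\beta}.
\]
Fix all coordinates of $z$ except $z_i$, and write
$f_z=g_0+z_i\chi_{\{i\}}g_1$, where $g_0,g_1$ depend on neither $x_i$ nor $z_i$.
Nonnegativity at $z_i=1$ gives $|g_1|\le g_0$. Let $\xi=|g_1|/g_0$, with $0/0=0$.
Averaging over $x_i$ in the first line, and using $W_G(z)=f_z(0)$ in the second,
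we get
\begin{align*}
\Phi(z)&=\E\big[g_0^{1-\beta}(1-\varphi(z_i\xi))\big],\\
\Psi(z)&=g_0(0)^{-\beta}\big(1-\psi(z_i\xi(0))\big).
\end{align*}
By \eqref{eq:phi} and \eqref{eq:psi},
\begin{align*}
\Phi|_{z_i=\delta_i}&\le(1-p_i)\Phi|_{z_i=0}+p_i\Phi|_{z_i=1},\\
\Psi|_{z_i=t_i}&\ge(1-p_i)\Psi|_{z_i=0}+p_i\Psi|_{z_i=1}.
\end{align*}
Apply these to each coordinate in turn. If $Z\in\{0,1\}^n$ has independent
coordinates with means $p_i$, then $\Phi(\bd)\le\E\Phi(Z)$ and
$\Psi(t)\ge\E\Psi(Z)$.

Let $C_Z$ be the subcode supported inside $Z$. The function $f_Z$ equals $|C_Z|$
on $C_Z^\perp$ and vanishes elsewhere, so $\Phi(Z)=|C_Z|^{-\beta}=\Psi(Z)$.
Therefore
\[
1-\Delta/2=\E\min\{f_{\bd},1\}\le\Phi(\bd)\le\Psi(t).\qedhere
\]
\end{proof}

Shrinking the biases further brings the exponent close to the desired one.

\begin{corollary}\label{cor:power}
If $0<\Delta\le1$ and $0<r\le1$, then
\[
V(r\bd^2/4)\le\Delta^2\,(3/\Delta)^{2r/(1+r)} .
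\]
\end{corollary}

\begin{proof}
We have $(1+\omega_{1/2}(u))^{-1}=\frac12(1+\sqrt{1-u^2})\le1-u^2/4$, so
$\omega_{1/2}(u)\ge u^2/4$. Proposition~\ref{prop:renyi} and convexity on
$[0,1]$ give
\[
V(\bd^2/4)\le(1-\Delta/2)^{-2}-1\le3\Delta .
\]
The function $g=T_{1/2}(f_{\bd}-1)$ thus has $\E|g|\le\Delta$ and
$\E g^2\le3\Delta$. By H\"older's inequality,
\[
\E|g|^{1+r}\le(\E|g|)^{1-r}(\E g^2)^r\le3^r\Delta .
\]
Now \eqref{eq:bonami} gives $V(r\bd^2/4)\le(3^r\Delta)^{2/(1+r)}$, as required.
\end{proof}

\subsection{Coset Functions - Estimates Under the $\ell_1$ and $\ell_2$ Norms}
\label{sec:cosets}

To reach the exponent $2$ exactly, we study all cosets of $C$ on all subsets of
the coordinates at once. In Sections~\ref{sec:cosets} and~\ref{sec:fourth} we
assume $0<\Delta\le1$ and put
\[
\epsilon=\Delta^{2/3}.
\]
For a coset $s\in\F_2^n/C$, a set $A\subseteq[n]$ and $\lambda>0$, let
\begin{align*}
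\cF(s,A)&=\{a\in s:\ \emptyset\ne a\subseteq A\},\\
F_{s,A}&=\sum_{a\in\cF(s,A)}\bd^a\chi_a,\qquad N(s,A)=(\E|F_{s,A}|)^2,\\
m_\lambda(s,A)&=\sum_{a\in\cF(s,A)}(\lambda\bd^2)^a .
\end{align*}
Then $N(C,[n])=\Delta^2$ and $m_\lambda(C,[n])=V(\lambda\bd^2)$, so our goal is
to bound $m_\lambda$ in terms of $N$. We first show that $N$ is
supermultiplicative.

\begin{lemma}\label{lem:product}
We always have $N(s,A)\le1$. If $D$ is the disjoint union of $A$ and $B$, then
for all cosets $s,s'$,
\[
N(s,A)\,N(s',B)\le N(s+s',D).
\]
\end{lemma}

\begin{proof}
We use Proposition~\ref{prop:proj}(a) repeatedly. Keeping the frequencies
contained in a given set shows that $N(s,A)$ is nondecreasing in $A$. In
particular $N(C,A)\le\Delta^2\le1$. For $s\ne C$, the function $F_{s,[n]}$ is
the part of $\prod_i(1+\delta_i\chi_{\{i\}})$ with frequencies in $s$. This
product is nonnegative with mean one, so again $N(s,A)\le1$.

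These facts prove the product inequality when $s=C$ or $s'=C$. Otherwise,
consider the words $c\subseteq D$ with $c\cap A\in s$ and $c\cap B\in s'$. If
there are none, the left side is zero. If there are some, they form an affine
subspace, and the corresponding part of $F_{s+s',D}$ is $F_{s,A}F_{s',B}$. The
two factors depend on disjoint sets of variables, so
$\E|F_{s,A}F_{s',B}|=\E|F_{s,A}|\,\E|F_{s',B}|$.
\end{proof}

In each coset fix a word $a$ that maximizes $(\bd^2/36)^a$, and call it the
\emph{leader}. The leader of $C$ is $\emptyset$, so every non-leader is
nonempty. Let $m^\circ_\lambda(s,A)$ be the sum $m_\lambda(s,A)$ restricted to
non-leaders. This sum is always small.

\begin{lemma}\label{lem:leader}
If $\lambda\le1/36$, then $m^\circ_\lambda(s,A)\le\epsilon$ for all $s$ and $A$.
\end{lemma}

\begin{proof}
Let $t=\bd^2/36$, and let $q$ be the sum of $t^a$ over all non-leaders $a\in s$.
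It suffices to prove $q\le\epsilon$. Expand $q^2$, and in each diagonal term
$t^at^a$ replace the second $a$ by the leader. This gives
\[
q^2\le\sum_{\substack{a,a'\in s\\a\ne a'}}t^at^{a'}
=\sum_{c\in C\setminus\{0\}}t^c\sum_{a\in s}(t^2)^{a\setminus c},
\]
where $c=a+a'$. There are at most $2^{|c|}$ choices for $a\cap c$, and for each
of them $a\setminus c$ lies in a fixed coset. By
Proposition~\ref{prop:proj}(b), $q^2\le V(2t)\,W_G(t^2)$.

By \eqref{eq:scale} and Corollary~\ref{cor:power} with $r=1/2$ and $r=1$,
\begin{align*}
V(2t)&\le\tfrac49V(\bd^2/8)\le\tfrac49\,3^{2/3}\Delta^{4/3}\le0.93\,\epsilon^2,\\
W_G(t^2)&\le1+\tfrac1{324}V(\bd^2/4)\le1.01 .
\end{align*}
Hence $q^2\le\epsilon^2$.
\end{proof}

\subsection{Coset Functions - Estimates Under the $\ell_4$ Norm}
\label{sec:fourth}

A function whose fourth moment is comparable to its squared second moment has
comparable first and second norms. The next proposition shows that a coset
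function can fail this test only if it contains a large product of two coset
functions. One factor keeps the original scale $\lambda$ and contains no leader.
Both properties will be needed.

\begin{proposition}\label{prop:fourth}
Fix a coset $\sigma$, a set $D\subseteq[n]$ and $0<\lambda\le1$. Put
$F=T_{\sqrt\lambda}F_{\sigma,D}$, $m=m_\lambda(\sigma,D)$ and
\[
\Pi=\max\ m^\circ_\lambda(s,A)\;m_{729\lambda}(s+\sigma,B),
\]
where the maximum is over cosets $s$ and partitions $D=A\sqcup B$. Then
\begin{equation}\label{eq:fourth}
\E F^4\le7m^2+6m\Pi,
\end{equation}
and consequently
\begin{equation}\label{eq:key}
m^2\le N(\sigma,D)\,(7m+6\Pi).
\end{equation}
\end{proposition}

\begin{proof}
Write $t=\lambda\bd^2$ and $\cF=\cF(\sigma,D)$. Then $\E F^4$ is the sum of
$(t^{c_1}t^{c_2}t^{c_3}t^{c_4})^{1/2}$ over all quadruples in $\cF$ with
$c_1+c_2+c_3+c_4=0$.

\emph{Step 1: choosing a pairing.} For the pairing $\{1,2\},\{3,4\}$ set
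\[
v=c_1+c_2=c_3+c_4,\quad I=c_1\cap c_2,\quad I'=c_3\cap c_4 .
\]
Here $v\in C$, and the summand equals $t^vt^It^{I'}$. Add the quantity
$|v|-2|I|-2|I'|$ over the three pairings of a quadruple. Each coordinate lies in
zero, two or four of the words, and contributes $0$, $0$ or $-12$ respectively.
So some pairing has $|v|\le2|I|+2|I'|$. By symmetry, $\E F^4$ is at most three
times the sum over quadruples whose first pairing has this property.

Quadruples with $v=0$ contribute at most $m^2$ to that sum. Multiply each other
term by $3^{-|v|}9^{|I|+|I'|}\ge1$, and then drop the restriction on the
pairing. For disjoint sets $a,b$ and $\rho>0$ define
\[
Q_\rho(a,b)=\sum_{\substack{I\cap(a\cup b)=\emptyset\\a\cup I,\ b\cup I\in\cF}}
(\rho t)^I,\qquad
L_\rho(a)=\sum_{\substack{I\cap a=\emptyset\\a\cup I\in\cF}}(\rho t)^I .
\]
A pair with $c_1+c_2=v$ is uniquely of the form $c_1=a\cup I$,
$c_2=(v\setminus a)\cup I$, with $a\subseteq v$ and $I\cap v=\emptyset$. The
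same holds for $(c_3,c_4)$. Therefore
\begin{equation}\label{eq:step1}
\E F^4\le3m^2+3S,
\end{equation}
where
\[
S=\sum_{v\in C\setminus\{0\}}(t/3)^v
\Big(\sum_{a\subseteq v}Q_9(a,v\setminus a)\Big)^2 .
\]

\emph{Step 2: extracting a factor $m$.} By Cauchy--Schwarz over the $2^{|v|}$
subsets of $v$,
\[
S\le\sum_{(a,b)}(2t/3)^a(2t/3)^b\,Q_9(a,b)^2 ,
\]
where $(a,b)$ runs over ordered pairs of distinct, disjoint words in a common
coset. At least one of the two is a non-leader, and the summand is symmetric. At
the cost of a factor $2$, we keep only the pairs in which $b$ is a non-leader.
Since $9^2=\frac13\cdot243$, a second use of Cauchy--Schwarz gives
\[
Q_9(a,b)^2\le Q_{1/3}(a,b)\,Q_{243}(a,b)\le L_{1/3}(a)\,L_{243}(b).
\]
By the binomial theorem,
\[
\sum_a(2t/3)^aL_{1/3}(a)
=\sum_{c\in\cF}\sum_{a\subseteq c}(2t/3)^a(t/3)^{c\setminus a}=m .
\]
Summing first over $b$ and then over $a$, we conclude that
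\begin{equation}\label{eq:step2}
S\le2m\,\max_s\sum_{\substack{b\in s\\\text{non-leader}}}(2t/3)^bL_{243}(b).
\end{equation}

\emph{Step 3: separating the coordinates.} Fix $s$ and expand $L_{243}(b)$ in
\eqref{eq:step2}. The terms with $I=\emptyset$ have $b\in\cF$, so they total at
most $\frac23m$. The other terms are indexed by disjoint pairs of a non-leader
$b\in\cF(s,D)$ and a word $I\in\cF(s+\sigma,D)$. They have the value
\[
(2t/3)^b(243t)^I=(2/3)^{|b|}(1/3)^{|I|}\;t^b\,(729t)^I .
\]
Place each element of $D$ independently in $A$ with probability $2/3$, and in
$B$ otherwise. The event $\{b\subseteq A,\ I\subseteq B\}$ has probability
$(2/3)^{|b|}(1/3)^{|I|}$ if $b$ and $I$ are disjoint, and zero if not. So these
terms total the expectation of
$m^\circ_\lambda(s,A)\,m_{729\lambda}(s+\sigma,B)$, which is at most $\Pi$.

Hence $S\le2m(\frac23m+\Pi)$, and \eqref{eq:step1} gives \eqref{eq:fourth}.
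Finally, H\"older's inequality gives
\[
m^3=(\E F^2)^3\le(\E|F|)^2\,\E F^4\le N(\sigma,D)\,\E F^4 .
\]
This proves \eqref{eq:key}, which is trivial if $m=0$.
\end{proof}

We now compare $m_\lambda$ with $N$ up to an error term. Each use of
\eqref{eq:key} gains a factor $\epsilon$ in the error, so two uses take it from
$\epsilon$ to $\epsilon^3=\Delta^2$.

\begin{proposition}\label{prop:recursion}
If $0<\Delta\le1$, then $V(\bd^2/4374^2)\le121\,\Delta^2$.
\end{proposition}

\begin{proof}
For $j=1,2,3$ put $\lambda_j=729^{1-j}/36$. Let $\Gamma_j$ be the least number
that is at least $1$ and satisfies
\begin{equation}\label{eq:gamma}
m_{\lambda_j}(s,A)\le\Gamma_j\max\{N(s,A),\epsilon^j\}
\quad\text{for all }s,A .
\end{equation}
It is finite, because $\epsilon>0$ and there are finitely many pairs $(s,A)$.

If the leader $a$ of $s$ belongs to $\cF(s,A)$, then $\bd^a$ is a Fourier
coefficient of $F_{s,A}$. It therefore contributes at most $N(s,A)$ to
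$m_{\lambda_1}(s,A)$. Together with Lemma~\ref{lem:leader}, this gives
$\Gamma_1\le2$.

We claim that $\Gamma_{j+1}\le7+6\Gamma_j$ for $j=1,2$. Fix $\sigma$ and $D$, put
$N^*=\max\{N(\sigma,D),\epsilon^{j+1}\}$, and apply
Proposition~\ref{prop:fourth} with $\lambda=\lambda_{j+1}$. For some $s,A,B$ we
have $\Pi=xy$, where
\[
x=m^\circ_{\lambda_{j+1}}(s,A),\qquad y=m_{\lambda_j}(s+\sigma,B).
\]
Write $N_1=N(s,A)$ and $N_2=N(s+\sigma,B)$. If $N_2\le\epsilon^j$, then
$y\le\Gamma_j\epsilon^j$, while $x\le\epsilon$ by Lemma~\ref{lem:leader}. In this
case $\Pi\le\Gamma_jN^*$. If $N_2>\epsilon^j$, we apply \eqref{eq:gamma} to both
factors and then use Lemma~\ref{lem:product}:
\[
\Pi\le\Gamma_{j+1}\Gamma_j\max\{N_1N_2,\epsilon^{j+1}N_2\}
\le\Gamma_{j+1}\Gamma_jN^* .
\]
As $\Gamma_{j+1}\ge1$, the last bound holds in both cases. Substituting it and
$m\le\Gamma_{j+1}N^*$ in the right side of \eqref{eq:key} gives
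\[
\big(m_{\lambda_{j+1}}(\sigma,D)/N^*\big)^2\le(7+6\Gamma_j)\,\Gamma_{j+1}.
\]
The right side is at least $1$ and does not depend on $\sigma$ or $D$. Hence
$\Gamma_{j+1}^2\le(7+6\Gamma_j)\Gamma_{j+1}$, which is the claim.

It follows that $\Gamma_2\le19$ and $\Gamma_3\le121$. To finish, take $j=3$ and
$(s,A)=(C,[n])$ in \eqref{eq:gamma}, noting that $\lambda_3=4374^{-2}$ and
$N(C,[n])=\epsilon^3=\Delta^2$.
\end{proof}

\subsection{Randomness Extraction - Two-Sided Bounds Under the $\ell_1$ Norm}

\begin{theorem}\label{thm:main}
Let $G\in\F_2^{k\times n}$ have rank $k\ge1$. Let $X_1,\dots,X_n$ be independent
bits with arbitrary biases $\bd\in[0,1]^n$, and let $Y=GX$. Then
\begin{align*}
\min\Big\{1,\sqrt{W_G(\kappa^2\bd^2)-1}\Big\}
&\le\|\PP_Y-\PP_{U_k}\|_1\\
&\le\sqrt{W_G(\bd^2)-1}
\end{align*}
with $\kappa=2\cdot10^{-5}$. If $\delta_{\min}=\min_i\delta_i$ is positive, the
same holds with
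\[
\kappa=\big(8e\ln(3/\delta_{\min})\big)^{-1/2}.
\]
\end{theorem}

\begin{proof}
The upper bound is the known one~\cite{ssg,ddrt}, and follows from
\eqref{eq:norms} by Cauchy--Schwarz. The lower bound is trivial if $\Delta>1$.
If $\Delta=0$, then $V(\bd^2)=0$ by \eqref{eq:norms}. So assume $0<\Delta\le1$.

Since $11\cdot4374<50000$, Proposition~\ref{prop:recursion} and
\eqref{eq:scale} give
\[
V(\bd^2/50000^2)\le\tfrac1{121}V(\bd^2/4374^2)\le\Delta^2 .
\]

For the second value of $\kappa$, put $\ell=\ln(3/\delta_{\min})>1$ and
$r=1/(2\ell)$. By \eqref{eq:parity} we have $\Delta\ge\delta_{\min}^d$, so
$3/\Delta\le e^{\ell d}$. Corollary~\ref{cor:power} then gives
$V(\bd^2/(8\ell))\le e^d\Delta^2$. The first inequality in \eqref{eq:scale},
with $\lambda=1/e$, yields $V(\bd^2/(8e\ell))\le\Delta^2$.
\end{proof}

A designer usually fixes a security level and asks how much bias is acceptable.
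The weight enumerator answers this up to a universal factor.

\begin{corollary}\label{cor:tolerance}
Let $G$ have rank $k\ge1$, and let $0<\eta<1$. Let $u^*$ be the supremum of all
$u\in[0,1]$ such that $\Delta\le\eta$ for every source of independent bits with
biases at most $u$. Let $u_0>0$ solve $W_G(u_0^2)=1+\eta^2$. Then
$u_0\le u^*\le u_0/\kappa$, where $\kappa=2\cdot10^{-5}$.
\end{corollary}

\begin{proof}
Since $W_G(1)\ge2$, we have $u_0<1$. The upper bound of Theorem~\ref{thm:main}
is monotone in each bias, so $u_0$ is admissible. If $u$ is admissible, the
lower bound for i.i.d.\ bits gives $W_G(\kappa^2u^2)\le1+\eta^2$, that is,
$\kappa u\le u_0$.
\end{proof}

\subsection{Optimality Discussion}\label{sec:opt}

In this subsection the bits are i.i.d.\ with bias $\delta\in(0,1)$.

By \eqref{eq:scale}, $V(\delta^2)\le\delta^dV(\delta)$. The lower bound in
\eqref{eq:old} is therefore at most $\delta^d$, and is implied by the
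single-parity bound \eqref{eq:parity}. When a few codewords dominate,
\eqref{eq:parity} can be larger than the lower bound of Theorem~\ref{thm:main},
and one should use the larger of the two. For $k=1$ we have
$\Delta=\delta^d=\sqrt{V(\delta^2)}$, so the upper bound is attained.

Theorem~\ref{thm:main} also detects the joint effect of many parities. Consider
the XOR corrector, which adds up each of $k\ge2$ disjoint blocks of $d$ bits.
Here $W_G(u)=(1+u^d)^k$. At $\delta=k^{-1/(2d)}$ the lower bound in
\eqref{eq:old} is at most $2/(2^{\sqrt k}-1)$, and \eqref{eq:parity} gives
$k^{-1/2}$. Theorem~\ref{thm:main} gives $\kappa^d\le\Delta\le\sqrt{e-1}$, which
for fixed $d$ is the correct order.

To see that the bias must be rescaled, let $h$ be the binary entropy of
$(1-\delta)/2$ in bits, and put
\[
t_*=2^{1-h}-1=\delta^2/2+O(\delta^4).
\]
Part (b) below restates the known gap between smoothing
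thresholds~\cite{ddrt,pb}. Part (a) shows that no code has a larger gap.

\begin{proposition}\label{prop:threshold}
Fix $\delta\in(0,1)$.

(a) If $0\le t<t_*$, there is $\beta>0$, depending only on $t$ and $\delta$, such
that $\Delta\ge2(1-W_G(t)^{-\beta})$ for every full-rank $G$.

(b) If $t>t_*$, there is a sequence of full-rank matrices with $\Delta\to0$ and
$W_G(t)\to\infty$.
\end{proposition}

\begin{proof}
As $\beta\to0$, the quantity $\ln(1+\omega_\beta(\delta))$ tends to
\[
\tfrac{1+\delta}2\ln(1+\delta)+\tfrac{1-\delta}2\ln(1-\delta)=(1-h)\ln2 .
\]
So $\omega_\beta(\delta)\ge t$ for small $\beta$, and (a) follows from
Proposition~\ref{prop:renyi}.

For (b) we may assume $t\le1$. Choose $1-\log_2(1+t)<R<R'<h$ and let
$k=\lfloor Rn\rfloor$. By the law of large numbers, $X$ is within $\ell_1$
distance $o(1)$ of a variable $X'$ whose point probabilities are at most
$2^{-R'n}$. For such $X'$ and a uniformly random matrix $G$, the leftover hash
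lemma~\cite{hill} states that
$\E_G\|\PP_{GX'}-\PP_{U_k}\|_1\le2^{(k-R'n)/2}$. Hence some sequence of matrices
has $\Delta\to0$. These matrices eventually have full rank, since an output
confined to a proper subspace has $\Delta\ge1$. Keeping only the zero word of
$C^\perp$ in the MacWilliams identity gives
$W_G(t)\ge2^{k-n}(1+t)^n\to\infty$.
\end{proof}

If $\kappa>1/\sqrt2$, then $\kappa^2\delta^2>t_*$ for small $\delta$. By (b), the
lower bound of Theorem~\ref{thm:main} fails for such $\kappa$, even after it is
multiplied by any positive constant.

\section{Numerical Evaluations}

Table~\ref{tab:kappa} evaluates the factor $1/\kappa$ for i.i.d.\ bits. The
sufficient factor is $\sqrt{8e\ln(3/\delta)}$, rounded up. The necessary factor
is $\delta/\sqrt{t_*}$, rounded down. At all practical biases this sufficient
factor is far smaller than the absolute one, whose role is to show that the loss
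stays bounded however small or unequal the biases are.

\begin{table}[h]
\centering
\caption{The factor $1/\kappa$ in a converse valid for all codes.}
\label{tab:kappa}
\begin{tabular}{lcccc}
\toprule
Bias $\delta$ & $0.5$ & $0.1$ & $0.01$ & $0.001$\\
\midrule
Sufficient (Theorem~\ref{thm:main}) & $6.3$ & $8.7$ & $11.2$ & $13.2$\\
Necessary (Proposition~\ref{prop:threshold}) & $1.33$ & $1.41$ & $1.41$ & $1.41$\\
\bottomrule
\end{tabular}
\end{table}

For a concrete comparison, apply the XOR corrector with $d=2$ to bits of bias
$10^{-3}$ and collect $k=10^8$ output bits. The upper bound on $\Delta$ is about
$10^{-2}$. The lower bound in \eqref{eq:old} is about $4\cdot10^{-48}$, a single
parity gives $10^{-6}$, and Theorem~\ref{thm:main} gives more than
$5\cdot10^{-5}$.

\section{Conclusion}

For independent input bits, the bound $\sqrt{W_G(\bd^2)-1}$, capped at one, is
tight for every full-rank binary linear corrector up to a universal rescaling of
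the biases. The best absolute constant $\kappa$ lies between $2\cdot10^{-5}$ and
$1/\sqrt2$. Proposition~\ref{prop:threshold} shows that, for a fixed common
bias, vanishing distance forces $W_G(t)\to1$ for all $t<t_*$. Whether the
square-root bound holds with $\kappa=1/\sqrt2$ remains open.

\end{document}
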